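# Attack Resilient Swing Networks: Degree Centrality and the Sharp Approximation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker and a defender each choose $f$ nodes of an undirected network governed by the linearized swing equation. The attacker injects signals into both states of its nodes, and the defender adds damping $k$ at its nodes. The payoff is the squared $\mathcal H_2$ norm from the attack to the velocities. Pirani, Taylor and Sinopoli introduced this game and proposed defending the nodes of largest degree, using a formula for the norm that does not hold in general under non-uniform damping. We analyze the exact norm. On unweighted graphs with unit inertia and unit base damping, the degree rule is within a factor $O((1+k)^{1/4})$ of the best defense, even a randomized one, for all $f$ and $k$. For every sufficiently large fixed rational $k$, improving this guarantee by more than a polylogarithmic factor in $k$ is NP-hard. The guarantee extends to bounded edge weights and to inertias and base dampings in a fixed positive range. With unrestricted edge weights, the best polynomial-time factor is of order $1+k$ unless P = NP, and an arbitrary placement attains that order.

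## I. Introduction

### A. Motivation

Adding damping at a few nodes is a basic way to protect a power network or a mechanical structure from injected disturbances. The designer would like to select those nodes from the graph alone and still have a guarantee against an adversary who knows the selection. However, any selective defense makes the damping non-uniform. The Laplacian modes then no longer decouple, and a strongly damped node can reflect energy instead of absorbing it. We ask how good a centrality rule is for these dynamics, and whether any efficient algorithm does substantially better.

### B. Related Work

The game is the first of the two posed in [1]. There the payoff is expressed through node degrees, and degree-based equilibria are derived from that expression. Example 1 below shows that the expression is incorrect, so the quality of the degree rule was left unsettled. Related games have been studied for first-order consensus [2] and for centrality-based monitor placement [3].

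Analytical results on swing networks typically assume proportional machine parameters [4], use special outputs such as the dissipated energy [5], or expand to first order around uniform damping [6]. Damper positions are otherwise chosen by numerical or greedy methods [7], [8]. Added damping can amplify individual input-output channels [9], which obstructs monotonicity arguments. We know of no earlier approximation guarantee for the exact game beyond the factor $1+k$ given by energy balance, and of no hardness result for it.

Several ideas are borrowed. Encoding a covering problem in the supports of eigenvectors is due to Olshevsky [10], and realizing a signed matrix by a doubled graph is due to Gremban [11]. Lemma 1 is in the spirit of Haraux's comparison of damped and undamped motions [12]. Our unweighted construction uses the reduction of waves on a tree to waves on a path [13], and the absorption of energy by a bank of detuned oscillators [14].

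### C. Contributions

For undirected networks and equal attack and defense budgets, we prove the following.

- Defending the $f$ nodes of largest degree, and attacking at random among the $2f$ nodes of largest degree, form an approximate saddle point. For bounded network parameters the factor is $O((1+k)^{1/4})$, independently of the size, the degrees and the budget (Theorem 1).
- The exponent $1/4$ is sharp on unweighted graphs. This holds unconditionally for the degree rule, and for all polynomial-time algorithms unless P = NP (Theorem 2).
- With unrestricted edge weights and large fixed $k$, it is NP-hard to beat the trivial factor $1+k$ by more than a constant factor (Theorem 3).

All proofs are in the Appendix.

## II. Graph Theory

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $n\ge2$ nodes. Its adjacency matrix $A$ has zero diagonal and entries in $[0,q^2]$, where $q\ge1$. The degrees are $d_i=\sum_l A_{il}$ and the Laplacian is $L=\operatorname{diag}(d_i)-A$. For a node set $W$, put $d(W)=\sum_{i\in W}d_i$. Subscripts by sets denote submatrices. We write $\mathbf e_i$ for a coordinate vector, $\mathrm j=\sqrt{-1}$, and $\|\cdot\|_F$ for the Frobenius norm.

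We use one complexity result.

**Gap vertex cover [15].** *There is $\delta\in(0,1)$ such that the following is NP-hard. Given a connected graph $\mathcal G_0$ with $N\ge 2$ vertices and maximum degree at most 4, and an integer $N_0$, distinguish the case where $\mathcal G_0$ has a vertex cover of size $N_0$ from the case where every cover has size at least $N_0+\delta N$.*

The cited result is for maximum degree 3, without connectivity. To obtain the form above, attach a new vertex to each component, join the new vertices by a path, and give each a pendant neighbor. The cover number rises by exactly the number of components, and $N$ at most triples. We may assume $N/8\le N_0\le N$, since other instances are trivial.

## III. System Model and Preliminaries

Node $i$ has inertia $m_i$ and base damping $b_i$, both in $[1/\beta,\beta]$ for some $\beta\ge1$. Given a defense set $\mathfrak D$ and a gain $k>0$, its damping is $h_i=b_i+k$ if $i\in\mathfrak D$, and $h_i=b_i$ otherwise. Put
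$$M=\operatorname{diag}(m_i),\qquad H=\operatorname{diag}(h_i),\qquad h=1+k .$$
The *unit model* has $m_i=b_i=1$ and $A_{il}\in\{0,1\}$. It is the model of [1]. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $\beta$.

### A. Attack Model

The signals $\zeta_1,\zeta_2$ are supported on the attacked set $\mathfrak F$, and
$$\dot x=v+\zeta_1,\qquad M\dot v=-Lx-Hv+\zeta_2 . \tag{1}$$
Define
$$\phi_i(s)=m_is^2+h_is,\qquad K(s)=\operatorname{diag}(\phi_i(s))+L,\qquad R(s)=K(s)^{-1}. \tag{2}$$
The matrix $R$ is complex symmetric. The velocity responses to impulses in $\zeta_1$ and $\zeta_2$ at node $i$ have Laplace transforms $-RL\mathbf e_i=\phi_iR\mathbf e_i-\mathbf e_i$ and $sR\mathbf e_i$. The squared $\mathcal H_2$ norm from the attack to $v$ is therefore $J(\mathfrak F,\mathfrak D)=\sum_{i\in\mathfrak F}J_i(\mathfrak D)$, where
$$J_i(\mathfrak D)=\frac1\pi\int_0^\infty\Big(\|\phi_iR\mathbf e_i-\mathbf e_i\|^2+\omega^2\|R\mathbf e_i\|^2\Big)\Big|_{s=\mathrm j\omega}\,d\omega . \tag{3}$$

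The two impulses inject total energy $E_i=(d_i+1/m_i)/2\asymp d_i+1$. Put $E(W)=\sum_{i\in W}E_i$.

**Proposition 1.** *For every $\mathfrak D$ and $i$,*
$$\frac{E_i}{\beta h}\le J_i(\mathfrak D)\le\beta E_i .$$
*The velocities of the defended nodes contribute at most $\beta E_i/h$ to $J_i(\mathfrak D)$. If $i\notin\mathfrak D$, then $J_i(\mathfrak D)\gtrsim E_i/q$.*

**Example 1.** In the unit model, [1, Proposition 1] asserts that $J_i=E_i/h_i$. Take a single edge and defend node 1. Then $R_{21}=1/(sp(s))$, with $p=s^3+(h+1)s^2+(h+2)s+h+1$. Both $1/p$ and $s/p$ have squared $\mathcal H_2$ norm $1/(2(h+1)^2)$. Formula (3) and energy balance give
$$J_1=\frac1h+\frac kh\cdot\frac{h^2+2}{2(h+1)^2}.$$
At $k=1$ this is $2/3$ rather than $1/2$. As $k\to\infty$ it tends to $1/2$ rather than $0$. The discrepancy arises because the Gramian block $LH^{-1}/2$ used in [1] is symmetric only if $L$ and $H$ commute. On a connected graph, that forces uniform damping.

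### B. Attacker-Defender Game

**Definition 1.** Fix $1\le f\le n$. The attacker chooses $\mathfrak F$ to maximize $J$ and the defender chooses $\mathfrak D$ to minimize it, with $|\mathfrak F|=|\mathfrak D|=f$. The cost of a defense is $\bar J(\mathfrak D)=\max_{\mathfrak F}J(\mathfrak F,\mathfrak D)$. The Stackelberg value is $J^*=\min_{\mathfrak D}\bar J(\mathfrak D)$. The value in mixed strategies is denoted by $J^{\rm mix}$, so $J^{\rm mix}\le J^*$.

When $\beta=1$, Proposition 1 shows that every defense has cost at most $hJ^{\rm mix}$. This is the trivial guarantee.

## IV. Attacker-Defender Game with Bounded Edge Weights

### A. Degree-Based Strategies

Order the nodes by decreasing degree, breaking ties arbitrarily. Let $\mathfrak T$ be the first $f$ nodes and $\mathfrak T_2$ the first $\min\{2f,n\}$ nodes.

**Theorem 1.** *Suppose the edge weights are at most $q^2$ and $m_i,b_i\in[1/\beta,\beta]$. Put $\rho=h^{1/4}\min\{q,h\}^{3/4}$. There is a constant $C_\beta$, depending only on $\beta$, such that for every $k>0$, every $f$ and every defense $\mathfrak D$ of size $f$,*
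$$\bar J(\mathfrak T)\le C_\beta\,\rho\sum_{i\in\mathfrak T_2}J_i(\mathfrak D). \tag{4}$$
*Hence attacking a uniformly random $f$-subset of $\mathfrak T_2$ earns at least $\bar J(\mathfrak T)/(2C_\beta\rho)$ in expectation against every defense, and*
$$J^{\rm mix}\le J^*\le\bar J(\mathfrak T)\le 2C_\beta\,\rho\,J^{\rm mix}.$$
*In the unit model the factor is $O((1+k)^{1/4})$.*

**Remark 1.** Neither strategy uses $k$, the inertias or the base dampings. The guarantee thus survives when the gain is private, as envisaged in [1].

The proof moves the integral (3) into the right half-plane. Low frequencies are moved to the real axis, where the responses are absorption probabilities of a random walk. Higher frequencies are moved to the line $\operatorname{Re}s=\rho$, where changing the defense is a perturbation controlled in Frobenius norm. Balancing the two losses gives the fourth root.

### B. Limits of Efficient Defenses

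**Theorem 2.** *There are absolute constants $k_0$ and $C$ such that the following holds in the unit model for every fixed rational $k\ge k_0$. Put $\rho_-=h^{1/4}/(\log h)^C$.*

1. *It is NP-hard to approximate $J^*$ or $J^{\rm mix}$ within a factor $\rho_-$, or to find a defense of cost at most $\rho_-J^*$.*
2. *There are a graph and a budget for which $\bar J(\mathfrak T)\ge\rho_-J^*$ under every tie-breaking rule.*

**Remark 2.** In the hard instances, an attack on a defended hub launches a wave. Trees focus it onto a small set of nodes, which we call a gate. A defended gate confines the wave to a few degrees of freedom. Two adjacent undefended gates let it reach about $h^{1/4}$ distinct resonances. The defender must therefore solve a vertex cover problem on the gates.

## V. Attacker-Defender Game with Unrestricted Edge Weights

For $q\ge h$, Theorem 1 gives only the order of the trivial guarantee. This is unavoidable.

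**Theorem 3.** *There are absolute constants $c_0>0$ and $k_0$ such that the following holds for every fixed rational $k\ge k_0$. With $m_i=b_i=1$ and arbitrary positive rational edge weights, it is NP-hard to approximate $J^*$ or $J^{\rm mix}$ within a factor $c_0h$, or to find a defense of cost at most $c_0hJ^*$.*

## Appendix

### A. Basic Estimates and Proof of Proposition 1

Let $s=\sigma+\mathrm j\omega$ with $\sigma\ge0$ and $\omega>0$. Then $K(s)$ is a real symmetric matrix plus $\mathrm j\Gamma$, where $\Gamma=\omega(2\sigma M+H)$. Hence
$$\|\Gamma^{1/2}R(s)\Gamma^{1/2}\|\le1 . \tag{5}$$
Along free motions, the energy $(x^{\top}Lx+v^{\top}Mv)/2$ has derivative $-v^{\top}Hv$. By Plancherel's theorem, every fixed complex vector $u$ therefore satisfies
$$\int_{\mathbb R}\omega^2\|H^{1/2}R(\mathrm j\omega)u\|^2d\omega\le\pi\,u^*M^{-1}u . \tag{6}$$
Both estimates also hold for the inverse of any principal submatrix of $K$, with the same proofs.

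Next let $i$ be defended. Since $K\mathbf e_i=K_{ii}\mathbf e_i-A\mathbf e_i$, we have $R_{li}=(RA\mathbf e_i)_l/K_{ii}$ for $l\ne i$. At $s=\mathrm j\omega$ with $\omega\ge h$, we have $|\phi_i|\lesssim\omega^2$ and $|K_{ii}|\gtrsim h\omega$. So (6) gives
$$\int_h^\infty\sum_{l\ne i}|\phi_iR_{li}|^2d\omega\lesssim\frac{\|A\mathbf e_i\|^2}{h^2}\le\frac{q^2d_i}{h^2}. \tag{7}$$

*Proof of Proposition 1.* The energy tends to zero by LaSalle's principle in the coordinates $(L^{1/2}x,v)$, because $v\equiv0$ implies $Lx=0$. So the integrals of $v^{\top}Hv$ over the two impulse responses sum to $E_i$. This proves all but the last assertion.

Let $i\notin\mathfrak D$ and $q_i=\min\{q,\sqrt{d_i+1}\}\ge1$. For $\omega-\sqrt{d_i/m_i}\in[q_i,2q_i]$,
$$\|K\mathbf e_i\|^2=(d_i-m_i\omega^2)^2+b_i^2\omega^2+\|A\mathbf e_i\|^2\lesssim q_i^2(d_i+1).$$
The two responses solve $K\hat v=-L\mathbf e_i$ and $K\hat v=s\mathbf e_i$. Applying Cauchy–Schwarz to row $i$ shows that the integrand of (3) is at least $(d_i^2+\omega^2)/\|K\mathbf e_i\|^2\gtrsim(d_i+1)/q_i^2$. Integrating over this interval of length $q_i$ proves the claim. ∎

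### B. Proof of Theorem 1

Fix $\mathfrak D$. Let $Z$ be the sum in (4), and put $\mathfrak B=\mathfrak T\cap\mathfrak D$ and $\mathfrak C=\mathfrak T\triangle\mathfrak D$. Proposition 1 gives $E(\mathfrak T)\lesssim hZ$ and $E(\mathfrak T_2\setminus\mathfrak D)\lesssim qZ$.

The set $\mathfrak T_2\setminus\mathfrak T$ consists of the lowest-degree nodes of $\mathfrak T_2$, and it is no larger than $\mathfrak T_2\setminus\mathfrak D$. Also $d(\mathfrak D\setminus\mathfrak T)\le d(\mathfrak T\setminus\mathfrak D)$. Therefore
$$E(\mathfrak T)\lesssim hZ,\qquad E(\mathfrak T_2\setminus\mathfrak T)\lesssim qZ,\qquad d(\mathfrak C)\lesssim qZ. \tag{8}$$
If $q>h$, then $\bar J(\mathfrak T)\lesssim E(\mathfrak T)\lesssim hZ$, which is (4). Assume from now on that $q\le h$, so $1\le q\le\rho\le h$.

Primed quantities refer to the defense $\mathfrak T$ and unprimed ones to $\mathfrak D$. Put $U=\mathcal V\setminus\mathfrak T$ and
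$$g'(s)=\sum_{i\in\mathfrak T}\sum_{l\in U}|\phi_i'(s)R'_{li}(s)|^2,\qquad g(s)=\sum_{i\in\mathfrak B}\sum_{l\notin\mathfrak B}|\phi_i(s)R_{li}(s)|^2 .$$

Under the defense $\mathfrak T$, attacked nodes outside $\mathfrak T$ cost $\lesssim E(\mathfrak T_2\setminus\mathfrak T)$ in total. For attacked nodes in $\mathfrak T$, we bound the outputs in $\mathfrak T$ by Proposition 1. For the outputs in $U$ we use $\omega\lesssim|\phi_i'(\mathrm j\omega)|$ and (7). With (8) and $q^2/h\le q$, this yields
$$\bar J(\mathfrak T)\lesssim qZ+\int_0^hg'(\mathrm j\omega)\,d\omega . \tag{9}$$

Each $\phi_iR_{li}$ in $g$ is the Laplace transform of a velocity response $y(t)$ counted in $Z$. Hilbert's integral inequality [16] gives
$$\int_0^\infty|\hat y(\sigma)|^2d\sigma=\int_0^\infty\!\!\int_0^\infty\frac{y(t)y(t')}{t+t'}\,dt\,dt'\le\pi\int_0^\infty y^2dt.$$
Together with Plancherel's theorem for $e^{-\rho t}y(t)$, this shows
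$$\int_0^\infty g(\sigma)\,d\sigma\le\pi Z,\qquad\int_0^\infty g(\rho+\mathrm j\tau)\,d\tau\le\pi Z. \tag{10}$$
Three lemmas connect (9) to (10).

**Lemma 1.** *If $\sigma>0$, $\tau\ge0$ and $\sigma+\tau\le3h$, then*
$$\int_{\tau+\sigma}^{\tau+2\sigma}g'(\mathrm j\omega)\,d\omega\lesssim\sigma(1+\sigma)\,g'(\sigma+\mathrm j\tau).$$

*Proof.* Let $s_0=\sigma+\mathrm j\tau$, and let $s=\mathrm j\omega$ with $\omega$ in the interval $\mathcal I$ of integration. Then $|s_0|\asymp\omega\le6h$ and $|s-s_0|\le3\sigma$. For $i\in\mathfrak T$ we have $|\phi_i'(s)|\asymp|\phi_i'(s_0)|\asymp h\omega$. With $\Psi=R'_{U\mathfrak T}(s_0)$, it thus suffices to prove
$$\int_{\mathcal I}\|R'_{U\mathfrak T}(\mathrm j\omega)\|_F^2\,d\omega\lesssim\sigma(1+\sigma)\|\Psi\|_F^2 .$$

Let $\Theta=K'(s_0)-K'(s)$, a diagonal matrix. Let $\tilde K$ be $L$ plus the diagonal matrix with entries $\phi_i'(s_0)$ on $U$ and $\phi_i'(s)$ on $\mathfrak T$. Then $\operatorname{Im}x^*\tilde Kx\gtrsim h\omega\|x_{\mathfrak T}\|^2$, and $\tilde K_{UU}=K'_{UU}(s_0)$ is invertible. Hence $\tilde R=\tilde K^{-1}$ exists and $\|\tilde R_{\mathfrak T\mathfrak T}\|\lesssim1/(h\omega)$. Two applications of the resolvent identity give
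$$R'_{U\mathfrak T}(s)=\big(I+R'_{UU}(s)\Theta_{UU}\big)\,\Psi\,\big(I+\Theta_{\mathfrak T\mathfrak T}\tilde R_{\mathfrak T\mathfrak T}\big).$$
The last factor has norm $\lesssim1$. Moreover, $\Theta_{UU}=(s_0-s)\big((s_0+s)M_{UU}+H'_{UU}\big)$ and $\sigma(1+\omega)\le(1+\sigma)\omega$. Thus
$$\|R'_{U\mathfrak T}(s)\|_F\lesssim\|\Psi\|_F+(1+\sigma)\,\omega\big(\|R'_{UU}(s)M_{UU}\Psi\|_F+\|R'_{UU}(s)H'_{UU}\Psi\|_F\big).$$

The matrices $M_{UU}\Psi$ and $H'_{UU}\Psi$ do not depend on $\omega$ and have Frobenius norm $\lesssim\|\Psi\|_F$. By (5) and (6), $\int_{\mathcal I}\omega^2\|R'u\|^2d\omega\lesssim\min\{\sigma,1\}\|u\|^2$ for fixed $u$. Apply this column by column, and use $(1+\sigma)^2\min\{\sigma,1\}\le2\sigma(1+\sigma)$. ∎

**Lemma 2.** $\displaystyle\int_0^{3\rho}(1+\sigma)g'(\sigma)\,d\sigma\lesssim\rho Z+d(\mathfrak C)$.

*Proof.* Fix $\sigma>0$. Consider the continuous-time walk with jump rates $A_{il}$ that is killed at node $i$ at rate $\phi_i(\sigma)$. Started at $l$, it is killed at $i$ with probability $p_{li}=\phi_i(\sigma)R_{li}(\sigma)$. Define $p'_{li}$ likewise. The two walks can be coupled until they first visit $\mathfrak C$. Let $u_l$ be the probability of such a visit.

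A walk killed in $\mathfrak T$ without visiting $\mathfrak C$ is killed in $\mathfrak B$. So, for $l\in U\setminus\mathfrak C$,
$$\sum_{i\in\mathfrak T}(p'_{li})^2\le2\sum_{i\in\mathfrak B}p_{li}^2+2u_l^2 .$$
All killing rates are at least $\mu=(\sigma^2+\sigma)/\beta$. A walk from $l\in U\cap\mathfrak C$ must jump before it can be killed in $\mathfrak T$, so $\sum_{i\in\mathfrak T}p'_{li}\le d_l/(d_l+\mu)$.

Put $W=\mathcal V\setminus\mathfrak C$. Lowering all killing rates to $\mu$ shows that $u_W\le(L_{WW}+\mu I)^{-1}L_{WW}\mathbf 1$ entrywise. Therefore
$$g'(\sigma)\le2g(\sigma)+2\|(L_{WW}+\mu I)^{-1}L_{WW}\mathbf 1\|^2+\sum_{l\in\mathfrak C}\frac{d_l^2}{(d_l+\mu)^2}.$$
Over $\mu\in(0,\infty)$, the squared norm integrates to $\mathbf 1^{\top}L_{WW}\mathbf 1\le d(\mathfrak C)$, by the spectral theorem. The last sum integrates to $d(\mathfrak C)$. Since $(1+\sigma)d\sigma\le\beta\,d\mu$, the lemma follows from (10). ∎

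**Lemma 3.** *For $\rho\le\tau\le h$ and $s=\rho+\mathrm j\tau$,*
$$g'(s)\lesssim g(s)+\frac{hq^2d(\mathfrak C)}{\rho^3\tau^2}.$$

*Proof.* For either defense, the diagonal entries of $\Gamma$ are $\asymp h\tau$ at defended nodes and $\asymp\rho\tau$ elsewhere. Also $|\phi_i(s)|\asymp h\tau$ at defended nodes. Put $S=\Gamma^{1/2}R\Gamma^{1/2}$, define $S'$ likewise, and let $U_0=U\setminus\mathfrak C$. Then
$$g'(s)\asymp\frac h\rho\|S'_{U\mathfrak T}\|_F^2,\qquad g(s)\gtrsim\frac h\rho\|S_{U_0\mathfrak B}\|_F^2 .$$

Let $A^{\mathfrak C}$ retain only the entries of $A$ whose row or column is in $\mathfrak C$. Then $\|A^{\mathfrak C}\|_F^2\le2q^2d(\mathfrak C)$. Put $S_0=\Gamma^{1/2}(K+A^{\mathfrak C})^{-1}\Gamma^{1/2}$. As in (5), both $S$ and $S_0$ are contractions. Hence
$$\|S-S_0\|_F=\|S\Gamma^{-1/2}A^{\mathfrak C}\Gamma^{-1/2}S_0\|_F\lesssim\frac{q\sqrt{d(\mathfrak C)}}{\rho\tau},$$
and the same bound holds with primes.

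The matrices $S_0$ and $S_0'$ have no off-diagonal entries in the rows or columns of $\mathfrak C$, and they agree outside those rows and columns. So $\|(S_0')_{U\mathfrak T}\|_F=\|(S_0)_{U_0\mathfrak B}\|_F$. The triangle inequality finishes the proof. ∎

*Completion of the proof.* Apply Lemma 1 with $\tau=0$ and integrate against $d\sigma/\sigma$ over $(0,3\rho)$. Lemma 2 gives
$$\int_0^{3\rho}g'(\mathrm j\omega)\,d\omega\lesssim\rho Z+d(\mathfrak C).$$
If $3\rho<h$, apply Lemma 1 with $\sigma=\rho$ and integrate against $d\tau/\rho$ over $(\rho,h)$. Lemma 3 and (10) give
$$\int_{3\rho}^hg'(\mathrm j\omega)\,d\omega\lesssim\rho\int_\rho^hg'(\rho+\mathrm j\tau)\,d\tau\lesssim\rho Z+\frac{hq^2}{\rho^3}d(\mathfrak C).$$
By (8) and (9), $\bar J(\mathfrak T)\lesssim(q+\rho+hq^3/\rho^3)Z\le3\rho Z$. This is (4). The remaining claims follow because the random attack includes each node of $\mathfrak T_2$ with probability at least $1/2$. ∎

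### C. Proof of Theorem 2

From here on the implied constants are absolute, and $h$ is sufficiently large. Set
$$\Lambda=\lceil\log_2h\rceil,\quad r=\lceil h^{1/4}\rceil,\quad w=r^2,\quad P=\Lambda^3,\quad\varepsilon=\Lambda^{-2},$$
$$\ell=\Big\lceil\log_2\frac h{Pr}\Big\rceil\le\Lambda,\qquad\Delta=P2^\ell w\asymp hr .$$

**Construction.** Properly color $\mathcal G_0$ with five colors, by the greedy method. Encode the color of vertex $a$ as $\lambda_a\in\{100w,200w,\dots,500w\}$. A *cluster* is a set of $w$ mutually nonadjacent nodes. To *join* two sets means to insert all edges between them. Each vertex $a$ receives a gadget with five parts.

- The *gate* is one cluster.
- There are $P$ complete binary *trees* with levels $0,\dots,\ell$. Each tree vertex is a cluster, each tree edge is a join, and the roots are joined to the gate. Level $t$ has $P2^tw$ nodes in total.
- The *hub* is one cluster, joined to all of level $\ell$. Its nodes have degree $\Delta$.
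- There are $4Pw$ *sinks*, joined to the gate. For each color value $\lambda\ne\lambda_a$ and each integer in $[\lambda,\lambda+w)$, exactly $P$ sinks have that integer as their target degree.
- Private *pendant* nodes raise each tree node to degree $\lambda_a$ and each sink to its target degree.

Join the gates of adjacent vertices, and put $f=w(N+N_0)$. The resulting graph is simple and connected, and has size $N\operatorname{poly}(h)$. The gate nodes of $a$ have degree $(5P+\deg a)w$.

Let $\gamma_a$ be the indicator of the gate of $a$, normalized to unit length. Within a specified gadget $a$, let $\psi$ and $\chi_t$ be the normalized indicators of the hub and of level $t$. The matrix $A$ couples consecutive members of the sequence $\gamma_a,\chi_0,\dots,\chi_\ell,\psi$ with coefficients
$$w\sqrt P,\quad\sqrt2w,\ \dots,\ \sqrt2w,\quad\sqrt{w\Delta}.$$
Let $W_0$ consist of the hub, the trees and the pendants of the trees.

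Two observations will be used repeatedly. First, suppose the hub is entirely defended, and put $\nu=s^2+hs$. By symmetry among the hub nodes, the outputs outside the hub contribute
$$\frac1\pi\int_0^\infty(|\nu|^2+\omega^2)\,\|(R\psi)_{\rm out}\|^2d\omega \tag{11}$$
to $\sum_{i\in\rm hub}J_i$. Here "out" denotes restriction to all nodes outside that hub.

Second, an unforced pendant $p$ of node $i$ has value $x_p=x_i/(1+\phi_p)$. Eliminating the pendants replaces $K_{ii}$ by a number $\kappa_i$. Whichever pendants are defended,
$$|\kappa_i-K_{ii}|\le\frac{500w}{\omega^2-1}\le6w\qquad(s=\mathrm j\omega,\ \omega\ge10). \tag{12}$$

**Lemma 4.** *If $\mathcal G_0$ has a vertex cover of size $N_0$, then $J^*\lesssim N\Lambda^4h$.*

*Proof.* Defend all hubs and the gates of the cover. Non-hub nodes have degree $\lesssim Pw$, so attacks on them cost $\lesssim fPw\lesssim NPh$ in total. It remains to show that each hub costs $\lesssim P\ell h$.

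Fix a gadget $a$. The outputs in its hub contribute $\lesssim w\Delta/h\lesssim h$, by Proposition 1. In (11), the range $\omega\ge h$ contributes $\lesssim1$, by (7). The range $\omega\le10$ contributes $\lesssim h$, since $\|R\psi\|\le1/(\omega\sqrt h)$ by (5). We are left with $10\le\omega\le h$, where $|\nu|\asymp h\omega$.

Let $W_1$ be the whole gadget. For $W\in\{W_0,W_1\}$, extend $y^W=K_{WW}^{-1}\psi$ by zero, and let $z^W$ be the part of $Ay^W$ outside $W$. Then
$$R\psi=y^W+Rz^W .$$
By symmetry, $y^W$ is constant on each level, on the pendants of each level, and on the gate. Let $Y(\omega)^2$ be the sum of the squared norms of $y^{W_0}$ and $y^{W_1}$ on these $2\ell+3$ sets.

For any fixed unit vector $u$ supported on $W$, we have $u^{\top}y^W=\psi^{\top}K_{WW}^{-1}u$. Since the hub is defended, (6) gives $\int h\omega^2|u^{\top}y^W|^2d\omega\le\pi$. Taking for $u$ the normalized indicators of these sets yields
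$$\int_0^\infty h^2\omega^2Y^2d\omega\lesssim\ell h .$$
It therefore suffices to show $\|(R\psi)_{\rm out}\|^2\lesssim PY^2$ at each remaining frequency.

*Case 1: $|\omega^2-\lambda_a|\ge50w$.* Take $W=W_0$. Let $x_t$ be the common value of $y^W$ on level $t$, with $x_{-1}=0$. For $0\le t<\ell$,
$$\kappa_tx_t=wx_{t-1}+2wx_{t+1},$$
and $|\kappa_t|\ge44w$ by (12). By induction, $|x_{t+1}|\ge20|x_t|$. Since $2^\ell\ge\sqrt h$, it follows that $\|z^W\|\le w\sqrt P\,20^{-\ell}Y\le Y$. As $\|R\|\le1$, the required bound holds.

*Case 2: $|\omega^2-\lambda_a|<50w$.* Take $W=W_0$ if the gate is defended, and $W=W_1$ otherwise. By the cover property, $z^W$ is supported on defended gates. Also $\|z^W\|\lesssim w\sqrt P\,Y$ and $\omega\ge r$. So (5) gives $\|Rz^W\|\le\|z^W\|/(\omega\sqrt h)\lesssim Y$.

If $W=W_1$, we must also bound $y^W$ on the sinks and their pendants. Each sink $l$ has $|d_l-\omega^2|\ge49w$, so $|\kappa_l|\ge43w$. Its value is $w/\kappa_l$ times the common gate value. Thus the sinks have total squared norm at most $4PY^2$. Their pendants add at most $500w/(\omega^2-1)^2\le1$ times as much. ∎

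Put $\theta=\delta/10$. For an arbitrary defense $\mathfrak D$, call a vertex *open* if its hub is entirely defended and its gadget contains at most $(1-\theta)w$ other defended nodes.

**Lemma 5.** *There is an absolute constant $C_1$ such that, whenever $a$ and $a'$ are adjacent open vertices,*
$$\sum_{i\in{\rm hub}(a)}J_i(\mathfrak D)\ge hr\,\Lambda^{-C_1}.$$

*Proof.* The symbols $\psi,\chi_t,W_0$ refer to gadget $a$. Put
$$\tau=\sqrt{\lambda_a}\asymp r,\qquad s_0=\varepsilon r+\mathrm j\tau,\qquad\eta=\tau(1+2\varepsilon r)\asymp\varepsilon w .$$
Steps 1 and 2 take place at $s=s_0$. There $\Gamma\succeq\eta I$, and $\Gamma_{ii}\asymp hr$ at defended nodes. With $\mu=s_0^2+s_0$, we also have $|\lambda_a+\mu|\lesssim\eta$ and $|\Delta+\nu|\asymp hr$.

*Step 1: transmission through the trees.* Let $R^0=K_{W_0W_0}^{-1}$. We claim that
$$|\psi^{\top}R^0\chi_0|^2\gtrsim\frac1{whr}. \tag{13}$$
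Define $y=y_*\psi+\sum_ty_t\chi_t$ by
$$y_*=\frac{\sqrt{w\Delta}}{\Delta+\nu},\qquad y_\ell=1,\qquad y_{\ell-1}=-\frac{\sqrt{w\Delta}}{\sqrt2w}\,y_*,\qquad y_{t-1}=-y_{t+1}\quad(1\le t<\ell).$$
Then $|y_t|\lesssim1$ and $|y_*|^2\asymp w/(hr)$. The vector $Ky$ vanishes on the hub, and $Ay$ equals $\sqrt2wy_1\chi_0$ on the trees.

Let $y^\circ$ be the part of $y$ on defended tree nodes. There are at most $w$ such nodes, so $\|y^\circ\|^2\lesssim1/P$. For $x=y-y^\circ$, write
$$K_{W_0W_0}x=-\sqrt2wy_1\chi_0+e .$$
The residual $e$ has three parts.

- On the trees it is $(\lambda_a+\mu)x+Ay^\circ$. The adjacency matrix of the trees has norm at most $3w$, so this part has squared norm $\lesssim\eta^2\ell+w^2/P$.
- On the hub it is $Ay^\circ$. Each entry is at most $w/\sqrt\Delta$ in modulus, so the squared norm is at most $w^3/\Delta\lesssim r$.
- On a pendant it is minus the value of $x$ at the parent. This part has squared norm $\lesssim w\ell$.

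Consequently,
$$\|e\|^2/\eta\lesssim w\big(\varepsilon\ell+1/(P\varepsilon)\big)+\ell/\varepsilon\lesssim w/\Lambda .$$
By (5), $|\psi^{\top}R^0e|^2\lesssim w/(\Lambda hr)$, which is at most $|y_*|^2/4$ for large $h$. The identity $y_*=-\sqrt2wy_1\,\psi^{\top}R^0\chi_0+\psi^{\top}R^0e$ now proves (13).

*Step 2: transmission through the gates.* For any vertex $c$, let $R^c$ be the inverse of the principal submatrix of $K$ on gadget $c$. Put $\alpha_c=w\,\gamma_c^{\top}R^c\gamma_c$. We claim that
$$|\alpha_c|\lesssim\Lambda^{-1}\ \text{ for all }c,\qquad|\alpha_c|\gtrsim\Lambda^{-5}\ \text{ for open }c. \tag{14}$$

Let $O$ be the gadget without its gate. The block of $A$ between $O$ and the gate is $u\gamma_c^{\top}$, where $\|u\|^2=5Pw^2$. Let $x=R^c\gamma_c$ and $X=\gamma_c^{\top}x$, and let $\xi$ be the average of $1/K_{ii}$ over the gate. The equations for $x$ give
$$x_O=XK_{OO}^{-1}u,\qquad X=\xi\,(1+u^{\top}x_O). \tag{15}$$
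Undefended gate nodes share one value of $K_{ii}$, of modulus $\asymp Pw$. Defended ones have $|K_{ii}|\gtrsim hr$. Hence $|\xi|\lesssim1/(Pw)$ always. If $c$ is open, at least $\theta w$ gate nodes are undefended, and so $|\xi|\gtrsim1/(Pw)$.

Taking imaginary parts in the equation for $x$ gives $\eta\|x\|^2\le|X|$. So (15) implies
$$|X|\lesssim\frac1{Pw}+\sqrt{\frac{|X|}{P\eta}},$$
and therefore $|X|\lesssim1/(P\eta)$. For open $c$, (15) and (5) give
$$1/|X|\le1/|\xi|+\|u\|^2/\eta\lesssim Pw/\varepsilon .$$
These two bounds prove (14).

For $c=a$, the set $W_0$ is a connected component of $O$, and $u$ equals $w\sqrt P\chi_0$ on it. Thus (15) gives
$$t_a:=\gamma_a^{\top}R^a\psi=\alpha_a\sqrt P\,\psi^{\top}R^0\chi_0 .$$
In the full network, the numbers $F_c=\gamma_c^{\top}R(s_0)\psi$ satisfy
$$F_c=t_a\,1_{\{c=a\}}+\alpha_c\sum_{c'\sim c}F_{c'} .$$
For large $h$, all $|\alpha_c|\le1/100$. Since $\mathcal G_0$ has maximum degree at most 4, the largest $|F_c|$ occurs at $a$, and $|F_c|\le|F_a|/25$ for $c\ne a$. It follows that $|F_a|\ge|t_a|/2$ and $|F_{a'}|\ge|\alpha_{a'}||F_a|/2$. By (13) and (14),
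$$|F_{a'}|^2\gtrsim\frac{\Lambda^{-20}}{hr^3}. \tag{16}$$

*Step 3: resonance of the sinks.* Let $\Xi(s)=\sqrt h\,s\,\gamma_{a'}^{\top}R(s)\psi$. It is the transform of a square-integrable velocity response, so it is a stable, strictly proper rational function. By the symmetry of $R$, (6) and (16),
$$\int_{\mathbb R}|\Xi(\mathrm j\omega)|^2d\omega\le\pi,\qquad|\Xi(s_0)|^2\gtrsim\Lambda^{-20}/r .$$

Divide $[\lambda_a,\lambda_a+w)$ into $r$ half-open intervals of length $r$. Since $\lambda_a\ne\lambda_{a'}$, each contains the degrees of $rP$ sinks of gadget $a'$. Call an interval *good* if at least $r$ of these sinks are undefended. As $a'$ is open, at most $2r/P$ intervals are not good. So at least half of the first $\lceil\varepsilon r\rceil$ intervals are good.

Let $\mathcal S$ be the set of $\omega>0$ whose square lies in a good interval among these first ones. Then $\mathcal S\subset[\tau,\tau+\varepsilon r]$, and its length is $\gtrsim\varepsilon r$. The Poisson kernel of the right half-plane at $s_0$ is at most $1/(\pi\varepsilon r)$ everywhere, and at least half that on $\mathcal S$. Thus the Poisson measure $\vartheta$ of $\mathcal S$ lies in $[\vartheta_0,1/2]$, for an absolute constant $\vartheta_0>0$.

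Put $I_{\mathcal S}=\int_{\mathcal S}|\Xi(\mathrm j\omega)|^2d\omega$. The value $\log|\Xi(s_0)|^2$ is at most the Poisson average of $\log|\Xi|^2$. Jensen's inequality, applied separately on $\mathcal S$ and on its complement, gives
$$|\Xi(s_0)|^2\le\Big(\frac{I_{\mathcal S}}{\vartheta\pi\varepsilon r}\Big)^{\vartheta}\Big(\frac1{(1-\vartheta)\varepsilon r}\Big)^{1-\vartheta}\lesssim\frac{I_{\mathcal S}^{\vartheta}}{\varepsilon r}.$$
Hence $I_{\mathcal S}\ge\Lambda^{-23/\vartheta_0}$ for large $h$.

For each $\omega\in\mathcal S$, at least $r$ undefended sinks $l$ of $a'$ have $|d_l-\omega^2|\le r$. By the first inequality in (12), they satisfy $|\kappa_l|\lesssim r$. Their equations read $\kappa_l(R\psi)_l=r\,\gamma_{a'}^{\top}R\psi$. Therefore $\|(R\psi)_{\rm out}\|^2\gtrsim r\,|\gamma_{a'}^{\top}R\psi|^2$ on $\mathcal S$, and (11) is $\gtrsim hrI_{\mathcal S}$. ∎

*Completion of the proof.* Suppose every cover has size at least $N_0+\delta N$. Let the attacker choose all $Nw$ hub nodes, completed arbitrarily to a set of size $f$. Consider any defense.

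If at least $\theta N$ hubs contain an undefended node, Proposition 1 gives payoff $\gtrsim N\Delta\asymp Nhr$. Otherwise, at most $(N_0+\theta N)w$ defended nodes lie outside the hubs. The number of vertices that are not open is then at most
$$\theta N+\frac{N_0+\theta N}{1-\theta}\le N_0+\frac{\delta N}2 .$$
So the open vertices induce a graph with cover number at least $\delta N/2$, and hence with a matching of size at least $\delta N/4$. Lemma 5 applies to each matching edge. In both cases the payoff is $\gtrsim Nhr\Lambda^{-C_1}$. Since the attack is fixed,
$$J^*\ge J^{\rm mix}\gtrsim Nhr\,\Lambda^{-C_1}.$$

If instead there is a cover of size $N_0$, then $J^{\rm mix}\le J^*\lesssim N\Lambda^4h$ by Lemma 4. The ratio of the two bounds exceeds $\rho_-$ for a suitable absolute $C$. The cost of a given defense can be computed in polynomial time from a Lyapunov equation, so hardness also applies to finding a defense. This proves part 1.

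For part 2, let $\mathcal G_0$ consist of three paths of length two sharing an endpoint, and let $N_0=3$. The three middle vertices form a cover, so $J^*\lesssim\Lambda^4h$. The degree rule selects all hubs, the central gate, and $2w$ nodes of the three middle gates. Some middle gate therefore has at most $2w/3$ defended nodes. That vertex and its leaf are both open, so Lemma 5 gives $\bar J(\mathfrak T)\ge hr\Lambda^{-C_1}$. ∎

### D. Proof of Theorem 3

**Construction.** Give each vertex $a$ of $\mathcal G_0$ a block of $\deg a$ coordinates. On this block choose a rational orthonormal basis $\{o_{a,e}\}$, indexed by the incident edges, whose entries all have modulus at least $1/3$. For degrees 1 and 2, use the columns of $(1)$ and $\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}$. For degrees 3 and 4, use the columns of $I-\frac2{\deg a}\mathbf 1\mathbf 1^{\top}$.

The vectors $(o_{a,e}\pm o_{a',e})/\sqrt2$, over all edges $e=\{a,a'\}$, form an orthonormal basis with at most $4N$ elements. Put $X=1000N\lceil h\rceil$. Let $Q$ have these eigenvectors, with distinct eigenvalues $X^7,2X^7,\dots$. Then $Q$ is rational, and each row has at most 20 nonzero entries, of modulus at most $4NX^7$.

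For each coordinate $p$, create two nodes $p^+$ and $p^-$. For $p\ne p'$, add the edges $p^\pm p'^\pm$ if $Q_{pp'}<0$, and the edges $p^\pm p'^\mp$ if $Q_{pp'}>0$, each with weight $|Q_{pp'}|$. Add the edge $p^+p^-$ with the positive weight
$$\tfrac12\Big(X^{12}+Q_{pp}-\sum_{p'\ne p}|Q_{pp'}|\Big).$$
This graph is connected, has at most $8N$ nodes, and has all degrees $\asymp X^{12}$. Put $f=N_0$.

On odd vectors $(u,-u)$, the Laplacian acts as $X^{12}I+Q$. On even vectors $(u,u)$, it has norm at most $160NX^7$. Each odd unit eigenvector is supported on the nodes of the two endpoints of one edge of $\mathcal G_0$, and all its entries there have modulus at least $1/6$.

**No small cover.** Any defense touches at most $N_0$ blocks. The untouched vertices contain a matching of size at least $\delta N/2$. Each matching edge supplies a unit eigenvector $u$ that vanishes on $\mathfrak D$, with eigenvalue $\lambda\ge X^{12}$. The coordinate $y=u^{\top}x$ obeys $\ddot y+\dot y+\lambda y=0$, so $J_i\ge\lambda u_i^2/2$. Thus $\sum_iJ_i\gtrsim NX^{12}$. A uniformly random attack includes each node with probability at least $1/64$, and hence $J^{\rm mix}\gtrsim NX^{12}$.

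**A cover of size $N_0$.** Defend one node in each block of the cover, and put $\omega_0^2=200NX^7$. We claim that
$$\|R(\mathrm j\omega)\|\le\frac{1000}{h\omega}\qquad(\omega\ge\omega_0). \tag{17}$$
Otherwise some unit vector $x$ has $\|Kx\|<h\omega/1000$. Taking the imaginary part of $x^*Kx$ gives $\|x_{\mathfrak D}\|<1/30$. Also $\|(L-\omega^2I)x\|\le2h\omega$. Since $\|L\|\le2X^{12}$, this is impossible for $\omega\ge2X^6$.

For $\omega_0\le\omega<2X^6$, every eigenvalue of $L$, except at most one odd eigenvalue, is at distance at least $X^7/2$ from $\omega^2$. So $x$ is within $8h/X\le1/250$ of a multiple of an odd eigenvector. The cover property then gives $\|x_{\mathfrak D}\|>1/30$, a contradiction. This proves (17).

Let $K^+$ and $R^+$ correspond to defending every node. By (17) and the identity $R=R^++R(K^+-K)R^+$, we have $\|Ru\|\lesssim\|R^+u\|$ for all $u$ and all $\omega\ge\omega_0$. By Proposition 1, these frequencies contribute $\lesssim E_i/h$ to (3).

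For $\omega<\omega_0$, the bound $\|R\|\le1/\omega$ shows that the integrand of (3) is $\lesssim(\omega+h)^2$. These frequencies contribute $\lesssim\omega_0^3\lesssim X^{12}/h$. Therefore $J^*\lesssim NX^{12}/h$.

The two cases differ by a factor $\gtrsim h$, and the construction takes polynomial time. As in Theorem 2, this proves all three hardness statements. ∎

## VI. Conclusion

We studied the attacker-defender game on undirected swing networks with its exact $\mathcal H_2$ payoff and equal budgets. In the unit model, degree centrality gives an $O((1+k)^{1/4})$-approximate saddle point, and no polynomial-time method achieves a smaller exponent unless P = NP. With unrestricted edge weights, the corresponding exponent is 1. Three questions remain open: the exact logarithmic factor in the unit model, the sharp dependence on intermediate weight bounds, and the game with unequal budgets.
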